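\documentclass[a4paper,oneside,12pt,draftcls,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Sign Test for the Generic Solvability of Regulator Equations with Nonhyperbolic Zero Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, local output regulation is studied for single-input single-output nonlinear plants which, like the TORA benchmark, have simple pairs of zeros on the imaginary axis. A real matrix, with one row for each pair and one column for each external frequency, is computed from the cubic Taylor polynomial of the zero dynamics. Suppose that these zeros and frequencies are rationally independent. If every row has one strict sign, the regulator equations have a smooth solution. If some row changes sign, then for analytic plants with a generic cubic polynomial and Diophantine frequencies, almost every high-order perturbation leaves them without a $C^2$ solution. The same failure occurs for generic lossless zero dynamics with two or more frequencies. Exact tracking can still be possible. For one pair of imaginary zeros with a nonzero Lyapunov coefficient, and for lossless zero dynamics with definite twist, a controller initialized from the exosystem state tracks all small signals, including resonant ones. The TORA with a cubic spring shows both effects.
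\end{abstract}

\section{Introduction}

The local output regulation problem for a stabilizable nonlinear plant is solvable exactly when its regulator equations are \cite{IB90}. If the zero dynamics are hyperbolic, the center manifold theorem provides a solution. The translational oscillator with a rotational actuator (TORA) \cite{Wan96} is the standard example in which they are not. For such plants, solutions have been obtained as formal power series \cite{Huang95}, from special structure \cite{HH04}, and for periodic exosystems \cite{Aguilar12}. The designs in \cite{BI03},\cite{MPI07} replace the solution by an invariant set, which must attract the zero dynamics. Stable inversion relies on hyperbolicity \cite{DCP96}, or else gives up exact tracking \cite{Devasia99}.

Quan and Cai \cite{QC12} raised two concerns about the regulator equations: they become harder as the external signal gains frequencies, and they may have no solution. By an additive state decomposition, they controlled the TORA for any set of frequencies other than $\pm1$ without solving the equations. However, the zero dynamics in their problem are linear, and the equations are solvable for exactly those frequencies. Two questions therefore remain. When are the equations solvable for nonlinear, nonhyperbolic zero dynamics and incommensurate frequencies? Can a plant track when they are not?

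This paper answers the first question for generic plants and the second for two classes of plants. All results are local and concern known single-input single-output plants whose imaginary zeros form simple pairs. The other zeros may be stable or unstable.
\begin{enumerate}
\item Each external frequency adds to each imaginary zero a real part proportional to its squared amplitude. Suppose that the imaginary zeros and the frequencies are rationally independent. If, for each zero, all these contributions have the same strict sign, the regulator equations have a $C^\infty$ solution (\textit{Theorem 1}).
\item For analytic plants and Diophantine frequencies, this \emph{sign test} is generically necessary. If it fails in a nondegenerate way, then after a random perturbation of high order there is almost surely no $C^2$ solution (\textit{Theorem 2} and \textit{Corollary 1}). This includes nondegenerate lossless zero dynamics with two or more frequencies.
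\item Suppose that there is one imaginary pair with a nonzero Lyapunov coefficient, or that the zero dynamics are lossless with definite twist. Then all small signals can be tracked, whatever their frequencies, by an additive state decomposition whose primary system is initialized from the exosystem state (\textit{Theorems 3--4}).
\end{enumerate}

A solution of the regulator equations is a smooth family of what are called response solutions in dynamical systems. KAM theory constructs these on Cantor sets of parameters \cite{Moser65},\cite{JS96}, which is not enough for regulation. The use of weak hyperbolicity in \textit{Theorem 1} follows the theory of the quasi-periodic Hopf bifurcation \cite{BB87}; see also \cite{CLW19}. Proving generic divergence by varying high-order coefficients goes back to Siegel \cite{Siegel54}, and a generic obstruction to analytic families of response solutions is given in \cite{CCCL15}. Divergence does not exclude a smooth regulator, so \textit{Theorem 2} has to rule out all $C^2$ solutions. The variational argument in \textit{Theorem 3} is that of Bernstein and Katok \cite{BK87}, and related results without periodicity appear in \cite{KO08}.

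Section II states the problem and defines the sign test. Section III contains the main results, and Section IV applies them to the TORA with a nonlinear suspension. Section V gives conclusions. The longer proofs are collected in the Appendix.

\section{Regulation Problem and Sign Test}

\subsection{Regulation Problem}

Consider a plant in the normal form associated with its tracking error $e$:
\begin{align}
\dot z&=f_0(z,\xi,w),\qquad \dot\xi_i=\xi_{i+1}\quad(1\le i<d),\nonumber\\
\dot\xi_d&=f_1(z,\xi,w)+f_2(z,\xi,w)u,\qquad e=\xi_1.\label{plant}
\end{align}
The state is $x=(z,\xi)$ and the input is $u\in\R$. The maps are $C^\infty$ near the origin, with $f_0(0)=0$, $f_1(0)=0$ and $f_2(0)\ne0$. References and disturbances are generated by
\begin{equation}
\dot w_l=j\omega_lw_l,\qquad l=1,\dots,m,\label{exo}
\end{equation}
where $w\in\C^m$ and $\omega\in\R^m$. Functions of $w$ are understood as functions of $2m$ real variables, and power series are in $w$ and $\bar w$. The derivative along (\ref{exo}) is denoted by $\partial$. We put $I=(|w_1|^2,\dots,|w_m|^2)$, and $|n|=\sum_l|n_l|$ for integer vectors.

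The \emph{regulator problem} asks for a $C^2$ feedback $u(x,w)$, with $u(0,0)=0$, such that the closed loop has a stable linearization when $w=0$, and $e(t)\to0$ for all small $x(0)$ and $w(0)$. The zero dynamics are
\begin{equation}
\dot z=f(z,w)\triangleq f_0(z,0,w),\label{zero}
\end{equation}
and the zeros are the eigenvalues of $F=D_zf(0,0)$. We call (\ref{zero}) \emph{lossless} if $f=\Omega\nabla_zH(z,w)$, where $\Omega$ is the standard symplectic matrix.

\textit{Assumption 1}. The linearization $(A,B)$ of (\ref{plant}) at the origin is stabilizable.

\textit{Assumption 2}. The eigenvalues of $F$ on the imaginary axis are $\pm j\lambda_1,\dots,\pm j\lambda_p$, where $p\ge1$ and $\lambda_i>0$, and they are simple.

\textit{Assumption 3}. The numbers $\lambda_1,\dots,\lambda_p,\omega_1,\dots,\omega_m$ are rationally independent.

Under \textit{Assumption 1}, the theorem of Isidori and Byrnes \cite{IB90} says that the regulator problem is solvable if and only if the regulator equations have a $C^2$ solution near $w=0$. For (\ref{plant}) they reduce to
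\begin{equation}
\partial\pi(w)=f(\pi(w),w),\qquad\pi(0)=0.\label{RE}
\end{equation}

\textit{Remark 1}. Equation (\ref{RE}) is also necessary for regulation by dynamic error feedback with a stable linearization \cite{IB90}. In both problems, a regulator of class $C^\nu$, $2\le\nu<\infty$, yields a solution of class $C^\nu$.

\subsection{Sign Test}

By \textit{Assumptions 2--3}, no number $jn\cdot\omega$ with $n\in\Z^m$ is an eigenvalue of $F$. Hence (\ref{RE}) has a unique formal power series solution $\hat\pi$. Expand
\[
D_zf(\hat\pi(w),w)=F+\sum_l(A_lw_l+\bar A_l\bar w_l)+\sum_lB_l|w_l|^2+\cdots,
\]
where the dots contain the other quadratic monomials and the higher terms. Let $r_i$ and $\ell_i$ be right and left eigenvectors of $F$ for $j\lambda_i$, with $\ell_ir_i=1$. Define
\begin{equation}
c_{il}=\ell_i\left[B_l+\bar A_l(j\lambda_i+j\omega_l-F)^{-1}A_l+A_l(j\lambda_i-j\omega_l-F)^{-1}\bar A_l\right]r_i\label{cil}
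\end{equation}
and $c_i=(c_{i1},\dots,c_{im})$. These numbers depend on $f$ only through its cubic Taylor polynomial.

\textit{Definition 1}. The plant \emph{passes the sign test} if, for each $i$, the numbers $\re c_{i1},\dots,\re c_{im}$ are all positive or all negative.

The following lemma shows that the external signal moves the zero $j\lambda_i$ to approximately $j\lambda_i+c_i\cdot I$.

\textit{Lemma 1}. Under \textit{Assumptions 2--3}, there are formal matrix series $\hat T(w)$ and $\hat\Lambda(w)$, with $\hat T(0)$ invertible, such that
\begin{equation}
D_zf(\hat\pi,w)\hat T-\partial\hat T=\hat T\hat\Lambda,\qquad
\hat\Lambda=\operatorname{diag}\big(g_1(I),\dots,g_{2p}(I),F_h(w)\big).\label{gauge}
\end{equation}
Here $g_i=j\lambda_i+c_i\cdot I+O(|I|^2)$ and $g_{p+i}=\bar g_i$ for $i\le p$. The block $F_h$ is real, and $F_h(0)$ has no eigenvalue on the imaginary axis. Columns $i$ and $p+i$ of $\hat T$ are conjugate, and the remaining columns are real.

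\textit{Proof}. Given in \textit{Appendix A}. $\square$

For $N\ge3$, let $\pi_N$, $T_N$ and $\Lambda$ consist of the terms of degree less than $N$ in $\hat\pi$, $\hat T$ and $\hat\Lambda$. We keep the names $g_i$ and $F_h$ for the blocks of $\Lambda$. The substitution $\pi=\pi_N+T_N\zeta$ turns (\ref{RE}) into
\begin{equation}
\partial\zeta=\Lambda(w)\zeta+R(\zeta,w),\qquad |R(0,w)|+|D_\zeta R(0,w)|=O(|w|^N).\label{NF}
\end{equation}
Real values of $\pi$ correspond to values of $\zeta$ in the real vector space $V$ on which $\zeta_{p+i}=\bar\zeta_i$ and the last block is real.

\section{Solvability of the Regulator Equations and Tracking without Them}

\subsection{Plants That Pass the Test}

\textit{Theorem 1}. Under \textit{Assumptions 2--3}, suppose that the plant passes the sign test. Then (\ref{RE}) has a $C^\infty$ solution near $w=0$. If \textit{Assumption 1} also holds, the regulator problem is solvable.

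\textit{Proof}. Given in \textit{Appendix B}. $\square$

\textit{Remark 2}. No Diophantine condition is needed. The sign may differ from one row to another, and the unforced zero dynamics may be unstable.

\subsection{Plants That Fail the Test}

No finite Taylor polynomial of $f$ can force (\ref{RE}) to be unsolvable. Indeed, subtracting the residual $f(\pi_N(w),w)-\partial\pi_N=O(|w|^N)$ from $f$ makes $\pi_N$ an exact solution. A converse of \textit{Theorem 1} must therefore concern typical plants.

For $k\in\Z^m$, let $w^k$ be the product over $l$ of $w_l^{k_l}$ if $k_l\ge0$ and of $\bar w_l^{-k_l}$ if $k_l<0$. Fix $0<\sigma\le1$ and a real vector $b$ with $\ell_ib\ne0$ for all $i$. Define
\begin{equation}
f_\alpha(z,w)=f(z,w)+b\,\re\sum_{|k|\ge N}\alpha_kw^k,\label{random}
\end{equation}
where the $\alpha_k$ are independent and $\alpha_k$ is uniformly distributed on the complex disc of radius $\sigma^{|k|}$. The added term is analytic, and it is as small as desired when $\sigma$ is small. It leaves the unforced plant unchanged and preserves losslessness.

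The frequencies will be assumed Diophantine, that is, for some $\gamma_0,\tau>0$,
\begin{equation}
|n\cdot\omega|\ge\gamma_0|n|^{-\tau},\qquad n\in\Z^m\setminus\{0\}.\label{dio}
\end{equation}
This holds for almost every $\omega$. Two nondegenerate ways of failing the test are considered.
\begin{itemize}
\item[(C1)] There is a vector $I^0$ with positive entries such that $\re c_1\cdot I^0=0$ and $\re c_i\cdot I^0\ne0$ for $2\le i\le p$. The vectors $\re c_1$ and $\im c_1$ are linearly independent.
\item[(C2)] The zero dynamics are lossless and $\im c_1\ne0$. None of the vectors $\im c_i$ $(2\le i\le p)$ and $\im(c_i\pm c_{i'})$ $(2\le i<i'\le p)$ lies on the line spanned by $\im c_1$.
\end{itemize}

The proof rests on the next estimate. Free oscillations with different frequencies drift out of phase, so a family of them cannot depend smoothly on the frequency unless it is small.

\textit{Lemma 2}. Let $y(t,s)\in\C$ be defined for $t\in\R$ and $s$ in an interval of length $h$, and be $C^1$ in $t$ and $C^2$ in $s$. Suppose that
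\[
|y|\le M,\qquad|y_{ss}|\le K,\qquad|y_t-\gamma(s)y|\le E,\qquad|\gamma(s)-\gamma(s')|\ge\kappa|s-s'|,
\]
where $\kappa>0$ and $0<M\le Kh^2$. Then, with an absolute constant $C_0$,
\begin{equation}
|y|\le\frac M4+C_0\frac{E\sqrt K}{\kappa\sqrt M}.\label{dephase}
\end{equation}

\textit{Proof}. Given in \textit{Appendix C}. $\square$

\textit{Theorem 2}. Let $m\ge2$ and let $f$ be real analytic. Suppose that \textit{Assumptions 2--3}, condition (\ref{dio}) and either (C1) or (C2) hold. There is an $N_0$, depending only on $m$ and $\tau$, with the following property. For every $N\ge N_0$, with probability one, equation (\ref{RE}) for $f_\alpha$ has no $C^2$ solution in any neighborhood of $w=0$.

\textit{Proof}. Given in \textit{Appendix D}. $\square$

\textit{Corollary 1}. Let $m\ge2$. Fix $\omega$ and the linearization of the plant so that \textit{Assumptions 1--3} and (\ref{dio}) hold, and let $N\ge N_0$. For every analytic $f$ whose cubic Taylor polynomial lies outside a proper algebraic subset, the regulator problem for a plant with zero dynamics $f_\alpha$ is
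\begin{itemize}
\item solvable for every $\alpha$ if the sign test is passed;
\item unsolvable for almost every $\alpha$ otherwise.
\end{itemize}

\textit{Proof}. Exclude the cubic polynomials for which some $\re c_{il}$ vanishes, or two rows $\re c_i$ are linearly dependent, or $\re c_i$ and $\im c_i$ are linearly dependent for some $i$. These conditions are algebraic. They define a proper subset, because adding terms $|w_l|^2\tilde B_lz$ to $f$ changes $c_{il}$ by $\ell_i\tilde B_lr_i$, and these changes can be prescribed freely. The perturbation (\ref{random}) does not change the $c_{il}$, so \textit{Theorem 1} gives the first case. In the second case some row, say the first, contains both signs. Its kernel meets the open positive orthant and differs from the kernels of the other rows. Hence (C1) holds and \textit{Theorem 2} applies. $\square$

\textit{Remark 3}. Of the $2^{pm}$ possible sign patterns, only $2^p$ pass. With one frequency they all pass, in agreement with the periodic theory \cite{Aguilar12}. Additional frequencies can thus destroy the existence of a solution, even when each frequency alone is harmless.

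\subsection{Tracking without the Regulator Equations}

\textit{Assumption 3} is now dropped, so $\omega$ is arbitrary. Following the additive state decomposition of \cite{QC12}, write $x=x_p+x_s$, where the primary system does the tracking and the secondary system is stabilized. In \cite{QC12} the primary system is linear. Here it is the zero-error motion
\begin{equation}
\dot z_p=f(z_p,w),\qquad x_p=(z_p,0),\qquad u_p=-\frac{f_1(z_p,0,w)}{f_2(z_p,0,w)}.\label{primary}
\end{equation}
It only needs one small solution for each $w(0)$. Either of the following conditions provides it. Both refer to the restriction of $\dot z=f(z,0)$ to a center manifold.
\begin{itemize}
\item[(C3)] $p=1$, and the normal form $\dot y=j\lambda_1y+c_0|y|^2y+O(|y|^4)$ has a nonzero Lyapunov coefficient $\re c_0$.
\item[(C4)] The zero dynamics (\ref{zero}) are lossless with \emph{definite twist}. This means that $n\cdot\lambda\ne0$ for $0<|n|\le4$, and that the matrix $Q$ in the Birkhoff normal form $\sum_i\pm\lambda_iP_i+\frac12P\cdot QP+O(|P|^{5/2})$ is positive or negative definite. Here $P\in\R^p$ is the vector of actions.
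\end{itemize}
For $p=1$, condition (C3) is generic among all plants and (C4) is generic among lossless ones.

\textit{Theorem 3}. Suppose that \textit{Assumption 2} and either (C3) or (C4) hold. There are $C,\delta_0>0$ such that, whenever $|w(0)|\le\delta_0$, some initial state $z_p(0)$ gives
\begin{equation}
|z_p(t)|\le C|w(0)|^{1/3},\qquad t\ge0.\label{third}
\end{equation}

\textit{Proof}. Given in \textit{Appendix E}. $\square$

\textit{Theorem 4}. Suppose that \textit{Assumption 1} and the conditions of \textit{Theorem 3} hold. Choose $K_s$ so that $A+BK_s$ is stable, initialize (\ref{primary}) as in \textit{Theorem 3}, and apply
\begin{equation}
u=u_p+K_s(x-x_p).\label{controller}
\end{equation}
For all sufficiently small $x(0)$ and $w(0)$, the signals $x$, $z_p$ and $u$ are bounded and $e(t)\to0$ exponentially. For $w=0$ the controller reduces to $u=K_sx$.

\textit{Proof}. Write (\ref{plant}) as $\dot x=\Phi(x,u,w)$. The pair $(x_p,u_p)$ is a solution of it. By (\ref{third}), the secondary system is
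\begin{align*}
\dot x_s&=\Phi(x_p+x_s,u_p+K_sx_s,w)-\Phi(x_p,u_p,w)\\
&=\left[A+BK_s+O\big(|w(0)|^{1/3}+|x_s|\big)\right]x_s.
\end{align*}
A quadratic Lyapunov function of $A+BK_s$ shows that $x_s\to0$ exponentially when $w(0)$ and $x_s(0)$ are small. The error $e$ is a component of $x_s$. $\square$

\textit{Remark 4}. \textit{Theorems 2} and \textit{4} can apply to the same plant. This is consistent with \textit{Remark 1}, because (\ref{controller}) needs a particular initial state $z_p(0)$, which is not claimed to be continuous in $w(0)$. As in stable inversion \cite{DCP96}, the model and the exosystem state must be known.

\section{TORA with a Nonlinear Suspension}

Take the TORA model of \cite{Wan96},\cite{QC12}, with $0<\varepsilon<1$, and add a cubic force $\phi$ between the wall and the cart:
\begin{align}
\dot x_1&=x_2,&\dot x_2&=-x_1+\varepsilon\sin x_3+F_d-\phi,\nonumber\\
\dot x_3&=x_4,&\dot x_4&=u-\frac{\varepsilon\cos x_3}{1-\varepsilon^2\cos^2x_3}(F_d-\phi).\label{tora}
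\end{align}
The cart position is $x_c=x_1-\varepsilon\sin x_3$, and
\[
\phi=\mu_0x_c^3+(\mu_1x_c^2+\mu_2\dot x_c^2)\dot x_c,\qquad F_d=\sum_l\re w_l.
\]
The error is $e=x_3-r$ for a constant $|r|<\pi/2$. With $z=(x_1-\varepsilon\sin r,x_2)$ and $\xi=(x_3-r,x_4)$, the system has the form (\ref{plant}) and a controllable linearization. Its zero dynamics are
\begin{equation}
\ddot x_c+x_c+\mu_0x_c^3+(\mu_1x_c^2+\mu_2\dot x_c^2)\dot x_c=F_d.\label{duffing}
\end{equation}
The case $\phi=0$ is the one in \cite{QC12}. In general $p=1$, $\lambda_1=1$, $r_1=[1\ \ j]^T$, $\ell_1=\frac12[1\ \ {-j}]$ and $A_l=0$. The linear response is $x_c=\sum_l\re w_l/(1-\omega_l^2)$, so (\ref{cil}) gives
\begin{equation}
c_{1l}=\frac{3j\mu_0-\mu_1-3\mu_2\omega_l^2}{4(1-\omega_l^2)^2}.\label{torac}
\end{equation}
Under \textit{Assumption 3}, the regulator problem is therefore solvable if the numbers $\mu_1+3\mu_2\omega_l^2$ have one strict sign. This covers any number of frequencies when $\mu_1,\mu_2\ge0$ are not both zero. If both signs occur and $\mu_0\ne0$, then (C1) holds. If $\mu_1=\mu_2=0$ and $\mu_0\ne0$, then (C2) holds. In the last case unsolvability can be shown without perturbing the plant.

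\textit{Theorem 5}. Let $\mu_0\ne0$, $\mu_1=\mu_2=0$ and $m=2$. For all $\omega$ in a dense $G_\delta$ subset of $\R^2$, the regulator equations of (\ref{tora}) have no $C^3$ solution near $w=0$. For every $\omega$, the controller (\ref{controller}) achieves $x_3\to r$ with bounded states, provided that the disturbance is small and the initial state is near the equilibrium.

\textit{Proof}. The twist of (\ref{duffing}) is $Q=3\mu_0/4\ne0$, so the second statement follows from \textit{Theorem 4}. The first is proved in \textit{Appendix F}. $\square$

\textit{Remark 5}. The second statement includes the frequency $1$, which is excluded in \cite{QC12}. This case also shows that the exponent in (\ref{third}) is sharp. For $F_d=\delta\cos t$, multiply (\ref{duffing}) by $\cos t$ and average along a bounded solution. The result is $|\mu_0|\sup|x_c|^3\ge\delta/2$.

\section{Conclusions}

For simple imaginary pairs of zeros and Diophantine frequencies rationally independent of them, the solvability of the regulator equations of a typical analytic plant is decided by the signs of $pm$ numbers. Unsolvability rules out the classical regulator, but under (C3) or (C4) an additive state decomposition still gives exact local tracking. The results do not address multiple imaginary zeros, large signals or model uncertainty. Tracking without the regulator equations is also left open for several pairs of zeros when the zero dynamics are not lossless or the twist is indefinite.

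\section{Appendix}

\subsection{Proof of Lemma 1}

Let the columns of $T_0$ be $r_1,\dots,r_p,\bar r_1,\dots,\bar r_p$ and a real basis of the hyperbolic subspace of $F$. Put $\Lambda^{(0)}=T_0^{-1}FT_0$. Seek $\hat T=T_0(1+X^{(1)}+X^{(2)}+\cdots)$ and $\hat\Lambda=\sum_\nu\Lambda^{(\nu)}$, with terms homogeneous of degree $\nu$. At degree $\nu$, equation (\ref{gauge}) prescribes
\[
\Lambda^{(0)}X^{(\nu)}-X^{(\nu)}\Lambda^{(0)}-\partial X^{(\nu)}-\Lambda^{(\nu)}
\]
in terms of lower degrees. The operator $\partial$ multiplies each monomial by some $jn\cdot\omega$, and this factor vanishes only for monomials in $I$.

By \textit{Assumptions 2--3}, two eigenvalues from different diagonal blocks of $\Lambda^{(0)}$ never differ by $jn\cdot\omega$. The off-diagonal blocks are therefore solved uniquely by $X^{(\nu)}$. In a scalar diagonal block, assign the monomials in $I$ to $\Lambda^{(\nu)}$ and solve for the others by $X^{(\nu)}$. In the hyperbolic diagonal block, assign everything to $\Lambda^{(\nu)}$. These rules commute with conjugation, which gives the stated symmetry.

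In column $i$ of $\hat T$, the coefficients of $w_l$ and $\bar w_l$ are $(j\lambda_i+j\omega_l-F)^{-1}A_lr_i$ and $(j\lambda_i-j\omega_l-F)^{-1}\bar A_lr_i$. Take the coefficient of $|w_l|^2$ in column $i$ of (\ref{gauge}) and multiply it by $\ell_i$. This identifies the coefficient of $I_l$ in $g_i$ with (\ref{cil}). $\square$

\subsection{Proof of Theorem 1}

By Borel's lemma, realize $\hat\pi$, $\hat T$, $g_i(I)$ and $F_h$ as $C^\infty$ functions with the same symmetry. The corresponding substitution gives (\ref{NF}) with $R(0,w)$ and $D_\zeta R(0,w)$ flat, that is, vanishing to infinite order at $w=0$. The sign test gives $|\re g_i|\ge c|w|^2$ for small $w$.

Write $e^{j\theta}w=(e^{j\theta_l}w_l)_l$ for $\theta\in\T^m$. Let $\mathcal X$ be the Banach space of continuous maps $Z:\T^m\to V$ that have a continuous derivative $\partial Z$ in the direction $\omega$. For small $w\ne0$ consider
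\begin{equation}
\mathcal L_wZ\triangleq\partial Z-\Lambda(e^{j\theta}w)Z=R(Z,e^{j\theta}w).\label{torus}
\end{equation}
Each $g_i$ is constant in $\theta$. Integration over the past or the future therefore inverts $\partial-g_i$, with bound $1/|\re g_i|$ in the supremum norm. The hyperbolic block is a small perturbation of the invertible operator $\partial-F_h(0)$. Hence $\mathcal L_w:\mathcal X\to C(\T^m,V)$ is invertible, and $\|\mathcal L_w^{-1}\|\le C|w|^{-2}$.

On the ball $\|Z\|\le|w|^3$, the right side of (\ref{torus}) has Lipschitz constant $O(|w|^3)$, and its value at $Z=0$ is flat. The contraction principle gives a unique solution $Z_w$ in this ball, and $\|Z_w\|=O(|w|^N)$ for every $N$. The linearization of (\ref{torus}) at $Z_w$ also has an inverse of norm $O(|w|^{-2})$. By the implicit function theorem, $w\mapsto Z_w$ is $C^\infty$ for $w\ne0$.

Differentiate (\ref{torus}) $\nu$ times in $w$. The linearization applied to $D_w^\nu Z_w$ equals a sum of terms of two kinds. Terms of the first kind contain a factor $D_w^{\nu'}Z_w$ with $0\le\nu'<\nu$. Terms of the second kind are pure $w$-derivatives of $R$ at $Z_w$, which are flat up to $O(\|Z_w\|)$. By induction, $\|D_w^\nu Z_w\|=O(|w|^N)$ for all $\nu$ and $N$.

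Thus $\zeta(w)=Z_w(0)$, with $\zeta(0)=0$, is $C^\infty$. Uniqueness gives $Z_w(\theta)=\zeta(e^{j\theta}w)$, so $\zeta$ solves (\ref{NF}). $\square$

\subsection{Proof of Lemma 2}

Taylor's formula on a subinterval of length $\sqrt{M/K}\le h$ gives $|y_s|\le3\sqrt{MK}$. Let $0<\epsilon\le1/2$. Given $s$, choose $s'$ in the interval with $|s'-s|=\epsilon\sqrt{M/K}$. Then $|y(t,s')-y(t,s)|\le3\epsilon M$ for all $t$. Put
\[
\delta=\gamma(s')-\gamma(s),\qquad T=\frac1{|\delta|}\le\frac{\sqrt K}{\epsilon\kappa\sqrt M}.
\]
If $T|\re\gamma(s)|\ge1$, boundedness on the whole time axis gives $|y(t,s)|\le E/|\re\gamma(s)|\le ET$.

Otherwise $T|\re\gamma|\le2$ at both $s$ and $s'$. At both points, variation of constants gives $y(t+T)=e^{\gamma T}y(t)+O(ET)$. Subtraction yields
\[
e^{\gamma(s)T}(e^{\delta T}-1)\,y(t,s)=O(\epsilon M+ET),
\]
with absolute constants. Since $|\delta T|=1$, the exponential series gives $|e^{\delta T}-1|\ge1/4$. In both cases $|y(t,s)|\le C(\epsilon M+ET)$. A small absolute value of $\epsilon$ gives (\ref{dephase}). $\square$

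\subsection{Proof of Theorem 2}

We find small amplitudes at which the shifted zero $g_1$ meets a combination frequency $jk\cdot\omega$. We then show that a $C^2$ solution confines $\alpha_k$ to a very small set.

Put $q=3+2(m+\tau)(1+\tau)$ and $N_0=\lceil100q\rceil$. Build $\pi_N$, $T_N$ and $\Lambda$ from $f$. The added term in (\ref{random}) is $O(|w|^N)$, so (\ref{NF}) holds for $f_\alpha$ with the same $\Lambda$. With $\zeta,w,\bar w$ as independent variables, $R$ is holomorphic and bounded on a fixed polydisc, uniformly in $\alpha$. Each of its monomials has degree at least $N$ in $(w,\bar w)$ or at least $2$ in $\zeta$.

Put $c_{p+i}=\bar c_i$. Under (C1), call the indices $1$ and $p+1$ \emph{critical}. Under (C2), call all of $1,\dots,2p$ critical and let $I^0=(1,\dots,1)$. Choose a closed ball $\mathcal B$ centered at $I^0$, inside the open positive orthant, on which $\re c_i\cdot J\ne0$ for all noncritical $i\le2p$. Choose a unit vector $v\in\R^m$ with $c_i\cdot v\ne0$ for all critical $i$. For small $a>0$ write
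\[
w_l=a\sqrt{J_l}\,e^{j\theta_l},\qquad\bar w_l=a\sqrt{J_l}\,e^{-j\theta_l},\qquad J\in\mathcal B.
\]
Then $I=a^2J$ and $\partial=\omega\cdot\nabla_\theta$. The average over $\theta$ is denoted by $\langle\cdot\rangle$, and state vectors carry the maximum norm. Positive constants $C$ and $c$ are independent of $a$. As in \textit{Appendix B}, the noncritical part $Y$ of any $C^1$ function on $\T^m$ satisfies
\begin{equation}
\sup|Y|\le Ca^{-2}\sup|\partial Y-\Lambda Y|.\label{noncrit}
\end{equation}
The proof has five parts.

\textit{Part 1. An isolated resonance.} For each small $a$ we find $k\in\Z^m$ and a point $J^a$ in the ball concentric with $\mathcal B$ of half its radius, with the following properties. At $I=a^2J^a$ we have $\im g_1=k\cdot\omega$, and under (C1) also $\re g_1=0$. Moreover, for critical $i,i'$ and $|n|<|k|$,
\begin{equation}
|jn\cdot\omega-g_i|\ge a^q,\qquad|jn\cdot\omega+g_{i'}-g_i|\ge a^q,\label{div}
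\end{equation}
where the case $i'=i$, $n=0$ is omitted from the second inequality.

The map $J\mapsto a^{-2}(g_1(a^2J)-j\lambda_1)$ tends to $c_1\cdot J$ in $C^1(\mathcal B)$. Under (C1) this linear map is onto $\C$ and is imaginary at $I^0$. Under (C2) its imaginary part is onto $\R$. The conditions on $g_1$ can therefore be met near $I^0$ whenever $k\cdot\omega$ lies in a certain interval of length $ca^2$, at distance $O(a^2)$ from $\lambda_1$.

Since $m\ge2$, Dirichlet's theorem gives $n^0\ne0$ with $|n^0|\le Ca^{-2}$ and $|n^0\cdot\omega|<ca^2$. Some integer multiple $k$ of $n^0$ has $k\cdot\omega$ in the interval, and (\ref{dio}) gives $|k|\le Ca^{-2(1+\tau)}$. By \textit{Assumption 3}, $|k|\to\infty$ as $a\to0$.

If $i,i'\in\{1,p+1\}$, the imaginary parts of the divisors in (\ref{div}) are $(n\pm k)\cdot\omega$, $(n\pm2k)\cdot\omega$, or $n\cdot\omega$ with $n\ne0$. These integer vectors are nonzero. The divisors are thus at least $\gamma_0(3|k|)^{-\tau}\ge a^q$ in modulus. This settles (C1), and (C2) with $p=1$.

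For (C2) with $p\ge2$, choose a direction orthogonal to $\im c_1$ but to none of the other vectors listed in (C2). The level set $\im g_1=k\cdot\omega$ contains an arc near $I^0$, of length at least $c$, whose tangent tends to this direction as $a\to0$. Along the arc, the imaginary part of each remaining divisor is monotone, with derivative at least $ca^2$ in modulus. There are $O(|k|^m)$ divisors. Hence (\ref{div}) fails only on a set of length $O(|k|^ma^{q-2})=o(1)$, and we take $J^a$ outside this set. Neither $k$ nor $J^a$ depends on $\alpha$.

\textit{Part 2. An approximate solution and its modes.} Let $R^0$ be $R$ with the single coefficient $\alpha_k$ set to zero. Then
\[
R=R^0+G,\qquad G=T_N^{-1}b\,\re(\alpha_kw^k).
\]
Let $U$ be the complex ball $|J-J^a|<a^q$. On $U$ the divisors in (\ref{div}) are at least $a^q/2$ in modulus. For critical $i$ and noncritical $i'\le2p$, the real parts of $g_{i'}$ and $g_{i'}-g_i$ are at least $ca^2$ in modulus.

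We use the Banach algebra of Fourier series with norm $\|Y\|=\sum_n|Y_n|a^{-9|n|/10}$. In it, $\|w_l\|$ and $\|\bar w_l\|$ are $O(a^{1/10})$. Let $\Pi$ retain the harmonics with $|n|<|k|$. Then
\begin{equation}
\sup_\theta|(1-\Pi)Y|\le\eta\|Y\|,\qquad\eta\triangleq a^{9|k|/10}.\label{tail}
\end{equation}
On the range of $\Pi$, the operator $\Pi(\partial-\Lambda)$ has an inverse of norm $O(a^{-q})$. For the scalar blocks this follows from the divisor bounds. For the hyperbolic block it follows from $\|F_h(w)-F_h(0)\|=O(a^{1/10})$. For small $Z$ we also have
\[
\|R^0(Z,w)\|\le C(a^{10q}+\|Z\|^2),\qquad\|D_\zeta R^0(Z,w)\|\le C(a^{10q}+\|Z\|).
\]
The contraction principle gives $Z=\Pi Z$, with $\|Z\|\le a^{8q}$, for which
\[
\rho\triangleq\Lambda Z+R^0(Z,w)-\partial Z
\]
satisfies $\Pi\rho=0$. Thus $\rho=(1-\Pi)(\Lambda Z+R^0)$, and $|\rho|\le\eta$ by (\ref{tail}). For real $J$, the iteration preserves functions with values in $V$.

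Put $\Gamma=D_\zeta R^0(Z,w)$, so that $\|\Gamma\|\le Ca^{8q}$. For critical $i$, let $\mathbf e_i$ be the $i$th unit row. We seek a row $L_i=\mathbf e_i+Y$ and a number $\gamma_i=g_i+\beta$, where $Y=\Pi Y$ and $\langle Y_i\rangle=0$, such that
\[
\Pi[\partial Y+Y(\Lambda-g_i)]-\beta\mathbf e_i=\Pi[\beta Y-(\mathbf e_i+Y)\Gamma].
\]
The left side is a linear operator in $(Y,\beta)$ with an inverse of norm $O(a^{-q})$. The unknown $\beta$ accounts for the one divisor omitted from (\ref{div}). A second contraction gives a solution with $\|Y\|+|\beta|\le a^{6q}$. By (\ref{tail}),
\begin{equation}
\partial L_i+L_i(\Lambda+\Gamma)=\gamma_iL_i+O(\eta).\label{left}
\end{equation}
The fixed points $Z$, $Y$ and $\beta$ are holomorphic in $J\in U$. They are independent of $\alpha_k$ and continuous in the other coefficients. By Cauchy's estimates, their first two $J$-derivatives are $O(a^{4q})$ for $|J-J^a|\le a^q/2$.

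We next find a real point $J^*$, with $|J^*-J^a|\le a^{2q}$, at which
\begin{equation}
|\gamma_1-jk\cdot\omega|\le C\eta.\label{exact}
\end{equation}
The function $a^{-2}(\gamma_1-jk\cdot\omega)$ has $J$-derivative $c_1+o(1)$. Under (C1) its value at $J^a$ is $O(a^{6q-2})$. Take for $J^*$ its unique nearby zero on the plane through $J^a$ spanned by $\re c_1$ and $\im c_1$.

Under (C2), solve $\im\gamma_1=k\cdot\omega$ in the same way on the line through $J^a$ with direction $\im c_1$. To bound the real part, put $L=L_1T_N^{-1}$ and $\mathcal A=D_zf(\pi_N+T_NZ,w)$. Equation (\ref{left}) becomes $\partial L+L\mathcal A=\gamma_1L+O(\eta)$. The matrix $\mathcal A$ is real and $\mathcal A\Omega+\Omega\mathcal A^T=0$. Therefore
\[
\partial(L\Omega L^*)=2(\re\gamma_1)L\Omega L^*+O(\eta).
\]
We have $L=\ell_1+O(a)$. Also $\ell_1\Omega\ell_1^*\ne0$, because $\Omega\ell_1^*$ is a right eigenvector for the simple eigenvalue $j\lambda_1$. Averaging gives $\re\gamma_1=O(\eta)$, which proves (\ref{exact}). In both cases $J^*$ is independent of $\alpha_k$ and continuous in the other coefficients.

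\textit{Part 3. Every $C^2$ solution is close to $\pi_N$.} Suppose that (\ref{RE}) has a $C^2$ solution for $f_\alpha$, and let $\zeta$ be the corresponding solution of (\ref{NF}). In this part and the next, the constants may depend on this solution. Its quadratic Taylor polynomial must agree with the formal one, so $\zeta=o(|w|^2)$ and $D\zeta=O(|w|)$. Its second $J$-derivatives are thus $O(a^2)$.

Restrict $J$ to a segment $J^*+sv$ in $\mathcal B$, centered at $J^*$ and of fixed length. Let $M=o(a^2)$ be the maximum of $|\zeta|$ over this segment and all $\theta$. We may assume $M>0$. Then $|\partial\zeta-\Lambda\zeta|\le E\triangleq C(a^N+M^2)$.

Apply \textit{Lemma 2} to each critical component along the orbits $\theta+\omega t$, with $K=Ca^2$ and $\kappa=ca^2$. Apply (\ref{noncrit}) to the other components, noting that $\sqrt M\le a$. The result is $M\le M/4+CE/(a\sqrt M)$, or
\[
aM^{3/2}\le C(a^N+M^2).
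\]
Since $\sqrt M=o(a)$, the last term can be absorbed. Hence
\begin{equation}
M\le Ca^{2(N-1)/3}.\label{apriori}
\end{equation}

\textit{Part 4. Every $C^2$ solution is exponentially close to $Z$.} Shorten the segment to $|s|\le a^q/4$. Put $\Delta=\zeta-Z$, and let $M_1$ be the maximum of $|\Delta|$ there. By (\ref{apriori}), $M_1\le2a^{8q}$. Also $|G|\le C(Ca)^{|k|}\le\eta$, and
\begin{equation}
\partial\Delta=(\Lambda+\Gamma)\Delta+\rho+G+O(M_1^2).\label{Delta}
\end{equation}
For critical $i$, put $y_i=L_i\Delta$. By (\ref{left}),
\begin{equation}
\partial y_i=\gamma_iy_i+L_i(\rho+G)+O(\eta M_1+M_1^2).\label{yi}
\end{equation}
If $M_1>0$, apply \textit{Lemma 2} to $y_i$ with the bound $2M_1$, $K=1$, $h=a^q/2$, $\kappa=ca^2$ and $E=C(\eta+M_1^2)$. Since $\Delta_i=y_i+O(a^{6q}M_1)$, we obtain
\[
|\Delta_i|\le\tfrac34M_1+\frac{C(\eta+M_1^2)}{a^2\sqrt{M_1}}.
\]
By (\ref{noncrit}) and (\ref{Delta}), the noncritical components obey the same bound. Thus $a^2M_1^{3/2}\le C(\eta+M_1^2)$. As $\sqrt{M_1}=o(a^2)$, this gives $M_1\le C(\eta/a^2)^{2/3}$, which also holds if $M_1=0$.

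Now set $J=J^*$ and $i=1$ in (\ref{yi}), multiply by $e^{-jk\cdot\theta}$ and average. By (\ref{exact}), the terms $\partial y_1$ and $\gamma_1y_1$ cancel up to $O(\eta M_1)$. Therefore
\[
\Theta_a(\alpha)\triangleq\left\langle e^{-jk\cdot\theta}L_1(\rho+G)\right\rangle\Big|_{J=J^*}
=O(a^{-8/3}\eta^{4/3})=O(a^{-8/3}a^{6|k|/5}).
\]
Since $|k|\to\infty$, the existence of a $C^2$ solution implies that, for all sufficiently small $a$,
\begin{equation}
|\Theta_a(\alpha)|\le a^{11|k|/10}.\label{event}
\end{equation}

\textit{Part 5. Probability.} The continuous function $\Theta_a$ is defined by \textit{Parts 1--2} alone, without reference to a solution. Fix all coefficients except $\alpha_k$. Since $L_1T_N^{-1}b=\ell_1b+O(a)$,
\[
\Theta_a=\text{constant}+\tfrac12|w^k|\left[(\ell_1b+O(a))\alpha_k+O(a)\bar\alpha_k\right],
\]
where the $O(a)$ terms do not depend on $\alpha_k$ and $|w^k|\ge(ca)^{|k|}$. So (\ref{event}) confines $\alpha_k$ to a set of diameter at most $C(a^{1/10}/c)^{|k|}$. By Fubini's theorem, the probability of (\ref{event}) is at most
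\[
C\left(\frac{a^{1/10}}{c\sigma}\right)^{2|k|},
\]
which tends to zero with $a$. By Fatou's lemma, the set of $\alpha$ that satisfy (\ref{event}) with $a=1/\nu$ for all large integers $\nu$ has probability zero. This set contains every $\alpha$ for which a $C^2$ solution exists. $\square$

\subsection{Proof of Theorem 3}

We first prove a form of the estimate in \cite{BK87} that allows arbitrary time dependence.

\textit{Lemma 3}. Let $Q$ be definite. Let $W(\psi,v,s)$ be $C^2$ on $\T^p\times\R^p\times\R$, and suppose that $W$ and its first two derivatives in $(\psi,v)$ are bounded by $\epsilon$. If $\epsilon$ is small, the Hamiltonian $\frac12v\cdot Qv+W$ has an orbit with $|v(s)|\le C\sqrt\epsilon$ for all times $s\ge0$. The constants depend only on $Q$.

\textit{Proof}. Changing the signs of $\psi$ and of the Hamiltonian if necessary, assume $Q>0$. The Hamiltonian is then uniformly convex in $v$. Its Legendre transform $\mathcal L(\psi,\psi',s)$ satisfies
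\[
|\mathcal L-\tfrac12\psi'\cdot Q^{-1}\psi'|\le\epsilon,\qquad|\mathcal L_\psi|\le\epsilon,\qquad|\mathcal L_{\psi'}|\le C(1+|\psi'|).
\]
Put $T=\epsilon^{-1/2}$. For each integer $\nu\ge1$, the direct method gives a minimizer of $\int_0^{\nu T}\mathcal L\,ds$ among all $H^1$ curves on $\T^p$. By the bounds above it satisfies the Euler--Lagrange equation, so it defines an orbit $(\psi,v)$.

On any subinterval of length $T$, compare the minimizer with a shortest path of constant speed between the same endpoints. That speed is at most $C/T$, so $\int|\psi'|^2\,ds\le C(1/T+\epsilon T)$ on the subinterval. Hence $|\psi'|\le C\sqrt\epsilon$ at some instant. At that instant $|v|\le C\sqrt\epsilon$, because $\psi'=Qv+W_v$. Since $|v'|\le\epsilon$, a bound of the same form holds on the whole subinterval. A limit point of the initial states as $\nu\to\infty$ gives the required orbit. $\square$

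We turn to the theorem. Put $\delta=|w(0)|=|w(t)|$. For $\delta=0$ take $z_p=0$, and assume $\delta>0$ from now on. The system (\ref{exo})--(\ref{zero}) has a locally invariant center manifold $z=\Psi(y,w)$, $y\in\R^{2p}$, of any prescribed finite smoothness, with $\Psi(0,0)=0$. It suffices to find a solution of the reduced equation with $|y|\le C\delta^{1/3}$.

Under (C3), the reduced equation can be written as
\[
\dot y=j\lambda_1y+c_0|y|^2y+O(|y|^4+\delta).
\]
Take $C$ large and then $\delta$ small. On the circle $|y|=C\delta^{1/3}$, the derivative of $|y|$ has the sign of $\re c_0$. If this sign is negative, the solution with $y(0)=0$ remains in the disc. If it is positive, the solution with $y(\nu)=0$ remains in the disc on $[0,\nu]$, and we take a limit point of its initial state as $\nu\to\infty$.

Under (C4), the center subspace of $F$ is symplectic, and so is each slice $\Psi(\cdot,w)$. By Darboux's theorem with parameters, choose $y$ so that the symplectic form is standard on every slice. The transition maps of (\ref{zero}) are symplectic and locally carry slices to slices. The reduced equation is therefore Hamiltonian in $y$. Normalize it at $w=0$ and drop terms independent of $y$. The Hamiltonian becomes
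\[
\tilde\lambda\cdot P+\tfrac12P\cdot QP+H_1(y)+H_2(y,w),\qquad\tilde\lambda_i=\pm\lambda_i.
\]
Here $H_1=O(|y|^5)$, $H_2(0,w)=0$, and the first two $y$-derivatives of $H_2$ are $O(\delta)$.

Let $\vartheta$ be the angles conjugate to $P$, and let $\mathbf 1=(1,\dots,1)$. For small $h>0$ and $|v|\le1/2$, substitute
\[
P=h^2(\mathbf 1+v),\qquad\vartheta=\psi+(\tilde\lambda+h^2Q\mathbf 1)t,\qquad s=h^2t.
\]
The new Hamiltonian is $\frac12v\cdot Qv+W$ with $W=h^{-4}(H_1+H_2)$. The function $W$ and its first two derivatives in $(\psi,v)$ are $O(h+\delta/h^3)$. Multiply $W$ by a fixed cutoff that equals $1$ for $|v|\le1/4$ and $0$ for $|v|\ge1/2$. Take $h=C_1\delta^{1/3}$, with $C_1$ large and then $\delta$ small. \textit{Lemma 3} gives an orbit with $|v|\le1/4$ for all $s\ge0$. The cutoff does not affect this orbit, and $|y|=O(h)$ along it. $\square$

\subsection{Proof of Theorem 5}

For an integer $\nu\ge1$, let $\Sigma_\nu$ be the set of $\omega\in\R^2$ for which (\ref{RE}) has a solution on $|w|\le1/\nu$ with $C^2$ norm at most $\nu$ and with $\nu$-Lipschitz second derivative. This set is closed by the Arzel\`a--Ascoli theorem. Every $\omega$ that admits a $C^3$ solution lies in some $\Sigma_\nu$. By Baire's theorem, it suffices to show that $\Sigma_\nu$ has no interior.

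\textit{Part 1. A dense set of resonances.} Let $N=|k|$ be odd and at least $5$. The union of the lines $k\cdot\omega=1$ over all such $k$ is dense. Indeed, for rationally independent $\omega$ the numbers $k\cdot\omega$ are dense in $\R$, and $\omega/(k\cdot\omega)$ lies on the line.

Fix one such $k$. Replacing $(w_l,\omega_l)$ by $(\bar w_l,-\omega_l)$ if necessary, assume $k_1,k_2\ge0$. For $n_1,n_2\ge0$ and $0<|n|<N$, let $X_n$ be the coefficient of $w^n$ in the formal solution $x_c$ of (\ref{duffing}). Then
\[
(1-(n\cdot\omega)^2)X_n=\begin{cases}1/2,&|n|=1,\\-\mu_0\chi_n,&|n|>1,\end{cases}
\qquad\chi_n\triangleq\sum_{n'+n''+n'''=n}X_{n'}X_{n''}X_{n'''}.
\]
The sum $\chi_k$ involves only degrees below $N$, and is a rational function on the line $k\cdot\omega=1$. At the point $\omega=(1,1)/N$ of this line, all the factors $1-(n\cdot\omega)^2$ are positive. There, by induction, $X_n$ vanishes for even $|n|$ and has the strict sign of $(-\mu_0)^{(|n|-1)/2}$ for odd $|n|$. Hence $\chi_k\ne0$ at this point, and $\chi_k$ has only finitely many zeros on the line.

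Only countably many points of the line have rationally dependent entries. So, as $k$ varies, the rationally independent vectors $\omega^0$ with $k\cdot\omega^0=1$ and $\chi_k(\omega^0)\ne0$ are dense in $\R^2$.

\textit{Part 2. No such $\omega^0$ is interior to $\Sigma_\nu$.} Below degree $N$, the construction of (\ref{NF}) divides only by $n\cdot\omega\pm1$, by $n\cdot\omega\pm2$, and by $n\cdot\omega$ with $n\ne0$, where $|n|<N$. None of these vanishes at $\omega^0$. Thus (\ref{NF}) holds uniformly for $\omega$ near $\omega^0$, with coefficients continuous in $\omega$. The coefficient of $w^k$ in the first component of $R(0,w)$ is $j\mu_0\chi_k/2\ne0$. No other monomial of degree $N$ has the harmonic $k$.

Since $\operatorname{tr}D_zf=0$, the trace of (\ref{gauge}) gives $2\re g_1=-\partial\log\det T_N+O(|w|^N)$. Averaging shows that $\re g_1=O(|w|^N)$.

Use the coordinates of \textit{Appendix D} with $J^*=(1,1)$. By the intermediate value theorem, there is a multiple $\omega^a=(1+O(a^2))\omega^0$ for which $\im g_1(a^2J^*)=k\cdot\omega^a$. Suppose that $\omega^a\in\Sigma_\nu$. Then $\zeta=O(a^3)$ and its second $J$-derivatives are $O(a^2)$, uniformly in $a$. Also $c_1\ne0$ by (\ref{torac}). The argument of \textit{Appendix D, Part 3} therefore gives (\ref{apriori}) with a uniform constant.

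Multiply the first component of (\ref{NF}) by $e^{-jk\cdot\theta}$ and average at $J^*$. This yields
\[
ca^N\le C(a^{N+1}+a^NM+M^2)\le C\big(a^{N+1}+a^{4(N-1)/3}\big).
\]
Since $N>4$, this is impossible for small $a$. Hence $\omega^a\notin\Sigma_\nu$ for small $a$, while $\omega^a\to\omega^0$. $\square$

\end{document}
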